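# Strong vector equilibria on two sets: a closedness criterion and the exact role of finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strong vector equilibrium problem for a bifunction on $A\times B$, where $A$ is a compact Hausdorff space, $B$ is any set, and the range is an ordered vector space without topology. We prove that a solution exists if the sets on which finite mixtures of the bifunction belong to the ordering cone, or to a suitable larger cone, are closed and can be approximated by graphs of continuous maps. One finiteness assumption is also needed. It holds when $A$ or the range is finite dimensional, or when the larger cone is a half-space. This extends the existence results of Bigi, Capătă and Kassay. For cone-concave and cone-upper semicontinuous data on a compact convex subset of a locally convex space, the resulting minimax principle holds for all closed pointed convex cones if and only if that subset is finite dimensional.

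**Keywords:** strong vector equilibrium problems, existence results, vector minimax theorems, strong cone saddle points, strong vector variational inequalities

**AMS Subject Classification:** 49J35; 90C29; 90C47

## 1 Introduction

Equilibrium problems give a common form to optimization problems, saddle point problems and variational inequalities. Let $A$ and $B$ be nonempty sets, $Z$ a real vector space ordered by a pointed convex cone $C$, and $\varphi:A\times B\to Z$. The *strong vector equilibrium problem* is

$$\text{find }\bar a\in A\text{ such that }\varphi(\bar a,b)\notin -C\setminus\{0\}\text{ for all }b\in B.\qquad (VEP)$$

(Some papers, such as [16], use this name for the different requirement $\varphi(\bar a,b)\in C$.) The difficulty of $(VEP)$ is that the sets

$$U_b=\{a\in A\mid \varphi(a,b)\in -C\setminus\{0\}\}$$

need not be open, even for continuous $\varphi$.

Apart from results for bifunctions with special structure, such as monotonicity, the existence theorems we know follow two routes. The first assumes that the sets $U_b$ are open or have a finite subcover property. It is taken in the main theorem of Bigi, Capătă and Kassay [2, Theorem 3.1], which builds on [9], and later by László [11, Theorem 4.1] and Hung [8]. Openness is obtained in [2, 11] from proper (or strong) $C$-upper semicontinuity, which is restrictive. For $C=\mathbb R^k_+$ with $k\ge2$, it makes every point a local maximum of every component, so a continuous function with this property on a connected space is constant.

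The second route solves a scalar problem, obtained from a linear functional $e^*$ that is positive on $C\setminus\{0\}$ (see [2, Theorems 3.2 and 3.3] and [3, 7, 10]). Such a functional has to exist, and in [2, 7] the functions $e^*(\varphi(\cdot,b))$ have to be upper semicontinuous.

We ask instead for the closedness of the sets on which finite mixtures of $\varphi$ belong to $C$, or to a larger cone. Together with an approximation property and a finiteness assumption, this yields a solution. No topology is needed on $B$ or $Z$, no scalarization has to be semicontinuous, and $A$ and $B$ may be unrelated.

Section 2 fixes the notation and collects the topological tools. Section 3 contains the main theorem and recovers Theorems 3.1–3.3 of [2] from it. For a closed cone and $C$-concave, $C$-upper semicontinuous data on a finite dimensional compact convex set, it is enough that each mixture be nonnegative at some point. We also show that this statement fails on *every* infinite dimensional compact convex subset of a locally convex space, already for countably many continuous affine criteria. Sections 4 and 5 treat minimax and saddle point problems and variational inequalities.

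## 2 Preliminaries

Throughout, $C$ is a convex cone with $C\cap(-C)=\{0\}$. Topological vector spaces are Hausdorff, and the sets on which problems are posed are nonempty. If $Z$ is a topological vector space, $C^*$ denotes the continuous linear functionals that are nonnegative on $C$, and $C^\sharp$ those that are positive on $C\setminus\{0\}$.

A function $f$ from a convex set to $Z$ is *$C$-concave* if
$$f(tx+(1-t)y)\in tf(x)+(1-t)f(y)+C$$
for all $x,y$ and $t\in[0,1]$. When $A$ and $Z$ carry topologies, $f:A\to Z$ is *$C$-usc* if, for every $a\in A$ and every neighbourhood $U$ of $0$, we have $f(a')\in f(a)+U-C$ for all $a'$ near $a$. The function $f$ is *$C$-convex* or *$C$-lsc* if $-f$ is $C$-concave or $C$-usc, respectively.

Let $\Delta(B)$ be the set of finitely supported probability vectors on $B$. The letter $F$ always denotes a nonempty finite subset of $B$, and $\Delta_F\subseteq\Delta(B)$ is the Euclidean simplex of the vectors supported in $F$. The *mixtures* of $\varphi$ are
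$$\Phi(a,\mu)=\sum_{b\in B}\mu(b)\varphi(a,b),\qquad a\in A,\ \mu\in\Delta(B).$$

**Definition 2.1** *A* test cone *is a convex cone $D\subseteq Z$ such that $C\subseteq D$ and $D\cap(-C)=\{0\}$. Given a test cone, put $L=D\cap(-D)$ and*
$$R_F=\{(a,\mu)\in A\times\Delta_F\mid\Phi(a,\mu)\in D\}.$$
*The* rank *$r(a)$ is the dimension of the linear span of the image of $\varphi(a,B)$ in $Z/L$.*

The cone $C$ is always a test cone. So is the half-space $\{z\mid e^*(z)\ge0\}$ for $e^*\in C^\sharp$, and in that case $r(a)\le1$.

Chains and homology have coefficients in $\mathbb Z_2$. Homology is reduced, and chain maps preserve augmentation. The support $|c|$ of a singular chain $c$ is the union of the images of its simplices, so it is compact.

**Lemma 2.1** *Let $p$ be an affine map of $\Delta_F$ onto a polytope $P$ of dimension at most $m$. If $W$ is open in $\Delta_F$ and $W=p^{-1}(p(W))$, then $H_q(W)=0$ for $q>m$. In particular, $H_q(W)=0$ for every open $W\subseteq\Delta_F$ and $q>\dim\Delta_F$.*

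**Proof.** The set $p(W)=P\setminus p(\Delta_F\setminus W)$ is open in $P$. Each of its compact subsets lies in a subpolyhedron of $p(W)$ of dimension at most $m$. Hence $H_q(p(W))=0$ for $q>m$.

Triangulate $P$, lift the vertices and extend affinely, to get a continuous section $s$ of $p$. For $\mu\in W$, the segment from $\mu$ to $s(p(\mu))$ lies in one fibre of $p$, and hence in $W$. Thus $W$ is homotopy equivalent to $p(W)$. □

The next lemma is a homological form of the Knaster–Kuratowski–Mazurkiewicz lemma. We include its standard proof.

**Lemma 2.2** *Let $(W_i)_{i\in I}$ be a nonempty finite family of open subsets of a metric space. Let $\theta$ be a chain map from the complex of all nonempty subsets of $I$ to the singular chains of that space. If $|\theta(\sigma)|\subseteq\bigcup_{i\in\sigma}W_i$ for every $\sigma$, then $\bigcap_{i\in I}W_i\ne\emptyset$.*

**Proof.** The case of one set is clear. Otherwise, suppose that the intersection is empty. A partition of unity subordinate to the family gives a continuous map $h:\bigcup_iW_i\to\partial\Delta_I$, where $\Delta_I$ is the simplex with vertex set $I$. For nonempty $\sigma\subsetneq I$, put
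$$O_\sigma=\{t\in\partial\Delta_I\mid t_i>0\text{ for some }i\in\sigma\}.$$
Moving $t$ linearly to its normalized restriction to $\sigma$ deforms $O_\sigma$ onto the face $\Delta_\sigma$. Hence $O_\sigma$ is acyclic.

On the complex of proper subsets of $I$, the carrier $\sigma\mapsto O_\sigma$ carries both $h_\#\theta$ and the canonical chain map $\iota$ into the singular chains of $\partial\Delta_I$. By the acyclic carrier theorem [14, §13], these maps are chain homotopic. But $\iota(\partial I)$ represents the nonzero fundamental class of the sphere $\partial\Delta_I$, whereas $h_\#\theta(\partial I)=\partial h_\#\theta(I)$. This is a contradiction. □

We also use the following property of covering dimension. It follows from the definition by shrinking and swelling finite covers [5, §7.1].

**Lemma 2.3** *Let $S$ be a closed subset of a compact Hausdorff space $A$, with $\dim S\le m$, and let $\mathcal U$ be a finite open cover of $A$. Then there are finitely many closed subsets of $A$, each contained in a member of $\mathcal U$, whose interiors cover $S$ and no $m+2$ of which have a common point.*

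## 3 Conditions for the existence of strong solutions

We begin with the main result. Ways of checking its assumptions follow the proof.

**Theorem 3.1** *Let $A$ be a compact Hausdorff space, $B$ a set, $Z$ a real vector space and $D$ a test cone. Suppose that:*

*(i) for every $F$, the set $R_F$ is closed in $A\times\Delta_F$;*

*(ii) for every $F$ and every open set $N$ with $R_F\subseteq N\subseteq A\times\Delta_F$, there is a continuous $g:\Delta_F\to A$ such that $(g(\mu),\mu)\in N$ for all $\mu\in\Delta_F$;*

*(iii) for some integer $m\ge0$, every compact subset of $\{a\in A\mid r(a)>m\}$ has covering dimension at most $m$.*

*Then there is $\bar a\in A$ such that $\Phi(\bar a,\mu)\notin-C\setminus\{0\}$ for all $\mu\in\Delta(B)$. In particular, $(VEP)$ has a solution.*

**Proof.** Suppose that for every $a\in A$ there are $\nu_a\in\Delta(B)$ and $c_a\in C\setminus\{0\}$ with $\Phi(a,\nu_a)=-c_a$. For $a\in A$ and $K\subseteq A$, put
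$$V(a)=\{\mu\in\Delta(B)\mid\Phi(a,\mu)\notin D\},\qquad V(K)=\bigcap_{a\in K}V(a),$$
with $V(\emptyset)=\Delta(B)$.

*Step 1.* These sets have the following properties.

(α) The set $V(a)$ contains $\nu_a$ and is star-shaped with respect to it.

Indeed, $-c_a\notin D$. Moreover, if $0\le t<1$ and $(1-t)\Phi(a,\mu)-tc_a\in D$, then $(1-t)\Phi(a,\mu)\in D+C=D$, so $\mu\notin V(a)$.

(β) If $K\subseteq A$ is closed, then $V(K)\cap\Delta_F$ is open in $\Delta_F$. If $P\subseteq\Delta_F$ is compact, then $\{a\mid P\subseteq V(a)\}$ is open in $A$.

By (i), the complements of these sets are projections of compact subsets of $R_F$.

(γ) If $r(a)\le m$, then $H_q(V(a)\cap\Delta_F)=0$ for all $F$ and all $q>m$.

Since $D+L=D$, this follows from Lemma 2.1 with $p(\mu)=\Phi(a,\mu)+L$.

*Step 2.* Call a finite family $(K_i)_{i\in I}$ of nonempty closed sets *admissible* if their interiors cover $A$. Put $K_\sigma=\bigcap_{i\in\sigma}K_i$. The nerve of the family consists of the nonempty sets $\sigma\subseteq I$ with $K_\sigma\neq\emptyset$. A *$q$-system over $F$* is an admissible family together with a chain map $\theta$, from the $q$-skeleton of its nerve to the singular chains of $\Delta_F$, such that
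$$|\theta(\sigma)|\subseteq V(K_\sigma).\tag{1}$$

A $0$-system exists over some $F$. Indeed, by (α) and (β), each $a$ has a closed neighbourhood $K$ with $\nu_a\in V(K)$. Finitely many of these neighbourhoods form an admissible family, and we send each vertex of the nerve to the corresponding $\nu_a$.

Now let a $q$-system over $F$ be given, and put $I(a)=\{i\mid a\in K_i\}$. If $\sigma\subseteq I(a)$ has $q+2$ elements, then $\theta(\partial\sigma)$ is a $q$-cycle in $V(a)\cap\Delta_F$. For $F'\supseteq F$, call $a$ *good over $F'$* if each of these cycles is the boundary of a chain $c(a,\sigma)$ in $V(a)\cap\Delta_{F'}$.

Fix such chains for a good point $a$. By (β) and the closedness of the sets $K_i$, there is an open neighbourhood $N_a$ of $a$ such that
$$I(a')\subseteq I(a)\quad\text{and}\quad |c(a,\sigma)|\subseteq V(a')\tag{2}$$
for all $a'\in N_a$ and all these $\sigma$. In particular, the points that are good over $F'$ form an open set.

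Suppose that an admissible family $(K'_j)$ has two properties:

- each $K'_j$ is contained in some $K_{\pi(j)}$;
- for each $(q+1)$-simplex $\tau$ of its nerve, $K'_\tau\subseteq N_{a_\tau}$ for some point $a_\tau$ that is good over a set $F_\tau$.

Then $\pi$ is a simplicial map between the nerves, and $\pi(\tau)\subseteq I(a_\tau)$ by (2). Define $\theta'=\theta\pi_\#$ on the $q$-skeleton. For a $(q+1)$-simplex $\tau$, define
$$\theta'(\tau)=\begin{cases}c(a_\tau,\pi(\tau))&\text{if $\pi$ is injective on $\tau$},\\0&\text{otherwise.}\end{cases}$$
In both cases $\partial\theta'(\tau)=\theta(\partial\pi_\#\tau)=\theta'(\partial\tau)$. Condition (1) holds on the $q$-skeleton because $K'_\sigma\subseteq K_{\pi(\sigma)}$, and in dimension $q+1$ by (2). We have obtained a $(q+1)$-system over $F\cup\bigcup_\tau F_\tau$.

*Step 3.* We show that there is one set $F$ over which $q$-systems exist for all $q$.

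Given any $q$-system over $F$, every point $a$ is good over $F\cup\operatorname{supp}\nu_a$, by (α). Choose a closed neighbourhood of $a$ contained in $N_a$ and in some $K_i$. Finitely many of these form an admissible family to which Step 2 applies. Hence there is a $(q+1)$-system over a possibly larger finite set. After $m+1$ such steps we have an $(m+1)$-system over a set $F$, which remains fixed from now on.

Let a $q$-system over this $F$ be given, with $q>m$. Let $S$ be the closed set of the points that are not good over $F$. By (γ), $r(a)>m$ on $S$, so $\dim S\le m$ by (iii). Apply Lemma 2.3 to $S$ and the cover $(\operatorname{int}K_i)$. Complete the resulting sets to an admissible family by adding finitely many closed neighbourhoods of points $a\notin S$, each contained in $N_a$ and in some $K_i$.

A $(q+1)$-simplex of the new nerve has $q+2\ge m+2$ vertices, so one of its vertices is one of the added neighbourhoods. Step 2 therefore gives a $(q+1)$-system over the same $F$. The claim follows by induction, and by restriction for $q\le m$.

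*Step 4.* Let $n=\dim\Delta_F$ and take an $(n+1)$-system over $F$. We extend $\theta$ to all nonempty $\sigma\subseteq I$ by induction on the dimension, preserving (1). At each stage $\theta(\partial\sigma)$ is a cycle in $V(K_\sigma)\cap\Delta_F$. If $K_\sigma=\emptyset$, this set is $\Delta_F$, so the cycle bounds in it. If $K_\sigma\ne\emptyset$ and $\theta(\sigma)$ is not yet defined, the cycle has degree greater than $n$, so it bounds in this set by (β) and Lemma 2.1.

By (1), the compact set $\bigcup_\sigma K_\sigma\times|\theta(\sigma)|$ is disjoint from $R_F$. Apply (ii) to its complement to get $g$, and put
$$W_i=\Delta_F\setminus g^{-1}(K_i).$$
These sets are open. If $\mu\in|\theta(\sigma)|$, then $g(\mu)\notin K_\sigma$, so $\mu\in W_i$ for some $i\in\sigma$. Lemma 2.2 gives a point $\mu$ that belongs to every $W_i$. Then $g(\mu)$ belongs to no $K_i$, although these sets cover $A$. This contradiction completes the proof. □

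Steps 2 and 3 adapt the skeleton-by-skeleton method of selection theory; see McClendon [12] and Uspenskij [17] for open-graph maps with contractible values, and Banakh and Cauty [1] for homological selections. The idea of restricting dimension only on an exceptional set comes from Michael and Pixley [13]. Properties (α) and (γ) are what make these methods available for $(VEP)$.

Assumption (iii) holds if $A$ or $Z/L$ is finite dimensional, or if $B$ is finite. Assumption (ii) holds if, on each $\Delta_F$, one can choose continuously a point of
$$T(\mu)=\{a\in A\mid\Phi(a,\mu)\in D\}.$$
It also holds in the following situation, by the classical approximation argument for convex-valued maps [4].

**Proposition 3.1** *Let $A$ be a compact convex subset of a locally convex space. If assumption (i) of Theorem 3.1 holds and every $T(\mu)$ is nonempty and convex, then assumption (ii) holds.*

**Proof.** Fix $F$ and $N$. Since $R_F$ is compact, there are $\varepsilon>0$ and an open convex neighbourhood $U$ of $0$ such that $(a,\mu)\in A\times\Delta_F$ belongs to $N$ whenever $a\in T(\mu')+U$ for some $\mu'\in\Delta_F$ with $\|\mu-\mu'\|<\varepsilon$. Again by compactness of $R_F$, each $\mu'$ has an open neighbourhood on which $\|\mu-\mu'\|<\varepsilon$ and $T(\mu)\subseteq T(\mu')+U$.

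Triangulate $\Delta_F$ so that each simplex lies in one of these neighbourhoods. Choose $g(v)\in T(v)$ at the vertices and extend affinely. Since the sets $T(\mu')+U$ are convex, $(g(\mu),\mu)\in N$ for every $\mu$. □

**Proposition 3.2** *Let $Z$ be a topological vector space and let $C$ be closed. If each $\varphi(\cdot,b)$ is $C$-usc, then assumption (i) of Theorem 3.1 holds with $D=C$.*

**Proof.** Let $\mu\in\Delta_F$ and $\Phi(a,\mu)\notin C$. Choose a neighbourhood $U$ of $0$ such that $\Phi(a,\mu)+U$ misses $C$. Then $\Phi(a,\mu)+U-C$ also misses $C$. Choose a balanced neighbourhood $U'$ of $0$ such that the sum of $|F|+1$ copies of $U'$ lies in $U$. For $(a',\mu')$ near $(a,\mu)$,
$$\Phi(a',\mu')\in\Phi(a,\mu')+\sum_{b\in F}\mu'(b)U'-C\subseteq\Phi(a,\mu)+U-C.$$
Hence the complement of $R_F$ is open. □

For concave data, only the following condition remains to be checked:

$$\text{for every }\mu\in\Delta(B)\text{ there is }a\in A\text{ such that }\Phi(a,\mu)\in C.\qquad(H)$$

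If $B$ is convex and each $\varphi(a,\cdot)$ is $C$-convex, then $(H)$ says simply that for every $b$ there is $a$ with $\varphi(a,b)\in C$.

**Corollary 3.1** *Let $A$ be a finite dimensional compact convex set, $B$ any set, $Z$ any topological vector space and $C$ closed. If each $\varphi(\cdot,b)$ is $C$-concave and $C$-usc, and $(H)$ holds, then $(VEP)$ has a solution.*

**Proof.** Take $D=C$. The sets $T(\mu)$ are convex by concavity and nonempty by $(H)$. Apply Propositions 3.2 and 3.1, and then Theorem 3.1. □

The corollary covers the nonnegative cone of $\mathbb R^{\mathbb N}$, for which $C^\sharp=\emptyset$, and that of $L^0[0,1]$, for which $C^*=\{0\}$.

If $Z$ is locally convex, then under the other assumptions of the corollary $(H)$ is equivalent to
$$\sup_{a\in A}\sum_{b\in B}\mu(b)\,z^*(\varphi(a,b))\ge0\quad\text{for all }\mu\in\Delta(B),\ z^*\in C^*.\tag{3}$$
One implication is clear. For the other, suppose $T(\mu)=\emptyset$. Compactness and $C$-upper semicontinuity show that the convex set $\Phi(A,\mu)-C$ misses a neighbourhood of $0$, and separation contradicts (3). Assumption (iii) of [2, Theorem 3.1] requires a strict inequality for arbitrary multipliers $z_1^*,\dots,z_n^*\in C^*$, not all zero. Condition (3) requires a nonstrict one, and only for the multipliers $z_j^*=\mu(b_j)z^*$.

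### Relation to the earlier results

Theorems 3.2 and 3.3 of [2] are instances of Theorem 3.1 with $D=\{z\mid e^*(z)\ge0\}$, where $e^*\in C^\sharp$. Their assumptions make $A$ compact Hausdorff, in the weak topology for the second theorem. They also make $\psi=e^*\circ\varphi$ subconcavelike-subconvexlike and upper semicontinuous in $a$, with $\sup_a\psi(a,b)\ge0$ for all $b$. Thus (i) holds, and (iii) holds with $m=1$.

For (ii), we use the familiar finite dimensional step of Fan's minimax theorem [6]. The set
$$\{(\psi(a,b))_{b\in F}\mid a\in A\}-\mathbb R^F_+$$
is closed by compactness and semicontinuity, and then convex by subconcavelikeness. If it missed $0$, separation would give $\mu\in\Delta_F$ with $\sup_a\sum_b\mu(b)\psi(a,b)<0$. Subconvexlikeness would then give $b$ with $\sup_a\psi(a,b)<0$, which is excluded. So (ii) holds with a constant map $g$.

Theorem 3.1 of [2] is contained in the following local version, in which no dimension assumption appears.

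**Corollary 3.2** *Suppose that the family $(U_b)_{b\in B}$, if it covers $A$, has a finite subcover. Suppose also that for every $F$ there are a test cone $D_F$ and a nonempty set $A_F\subseteq A$ with a compact Hausdorff topology such that the restriction of $\varphi$ to $A_F\times F$ satisfies (i) and (ii) of Theorem 3.1. Then $(VEP)$ has a solution.*

**Proof.** Each restricted problem satisfies (iii) with $m=|F|$, so it has a solution. Hence no finite subfamily of $(U_b)$ covers $A$, and neither does the whole family. □

Indeed, assume the hypotheses of [2, Theorem 3.1] and fix $F$. By separation, as in [2], assumption (iii) of that theorem gives a convex combination with $\sum_i\lambda_i\varphi(a_i,b)\in\operatorname{int}C$ for all $b\in F$. Its assumption (ii) then gives $u^*\in C^\sharp$ and $a\in A$ with $u^*(\varphi(a,b))>0$ for all $b\in F$. This is the case of Corollary 3.2 in which $A_F$ is a single point and $D_F$ is a half-space.

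Theorem 3.1 goes beyond these results even for two criteria and concave-convex data.

**Example 3.1** Let $A=B=[0,1]$ and $C=D=\mathbb R^2_+$, and define
$$\varphi(a,b)=\begin{cases}(-b,-b)&\text{if }a=0,\\(a-b,\,b-a)&\text{if }0<a<1,\\(b-1,\,b-1)&\text{if }a=1.\end{cases}$$
This bifunction is $C$-concave in $a$ and affine in $b$. We have $\Phi(a,\mu)\in C$ exactly when $a$ is the barycentre of $\mu$, so Theorem 3.1 applies.

On the other hand, $U_{1/2}=\{0,1\}$ is not open. For each nonzero $z^*\in C^*$, the set $\{a\mid z^*(\varphi(a,1/2))\ge0\}$ is one of the intervals $[1/2,1)$, $(0,1/2]$, $(0,1)$. Hence no such scalarization is upper semicontinuous. Finally, assumption (iii) of [2, Theorem 3.1] fails for $b_1=1/2$ and $z_1^*=(1,1)$.

### Necessity of the finiteness assumption

The next theorem identifies the compact convex sets on which Corollary 3.1 is valid.

**Theorem 3.2** *For a compact convex subset $A$ of a locally convex space $E$, the following statements are equivalent:*

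*(a) $A$ is finite dimensional;*

*(b) for every set $B$, every topological vector space $Z$ and every closed pointed convex cone $C\subseteq Z$, problem $(VEP)$ has a solution whenever each $\varphi(\cdot,b)$ is $C$-concave and $C$-usc and $(H)$ holds;*

*(c) for every set $B$, and for the space $Z$ of real sequences with the product topology and the nonnegative cone $C$, problem $(VEP)$ has a solution whenever each $\varphi(\cdot,b)$ is continuous and affine and $(H)$ holds.*

**Proof.** Corollary 3.1 shows that (a) implies (b), and (b) clearly implies (c). We assume that $A$ is infinite dimensional and disprove (c).

*Step 1.* We find points $x_0,x_1,\ldots\in A$ and continuous affine real functions $f_1,f_2,\dots$ such that
$$f_n(x_k)=\delta_{nk}\qquad(n\ge1,\ k\ge0).\tag{4}$$
Choose affinely independent points $y_0,y_1,\ldots\in A$. Countable convex combinations converge in $A$, because $A$ is compact and convex and $E$ is locally convex. Put $x_0=\sum_{k\ge0}2^{-k-1}y_k$ and $M=\operatorname{span}\{y_k-y_0\mid k\ge1\}$. Every $v\in M$ is a finite combination of the $y_k$ whose coefficients add up to zero. Hence $x_0+\varepsilon v\in A$ for small $\varepsilon>0$.

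Suppose that $v_j\in M$ and $g_j\in E^*$ have been chosen for $1\le j<n$, with $g_i(v_j)=\delta_{ij}$. As $M$ is infinite dimensional, it contains a nonzero $v_n$ annihilated by $g_1,\dots,g_{n-1}$. Scale it so that $x_n:=x_0+v_n\in A$. This vector is not in the span of the preceding ones, so there is $g_n\in E^*$ with $g_n(v_j)=\delta_{nj}$ for $j\le n$. The functions $f_n(a)=g_n(a-x_0)$ satisfy (4).

*Step 2.* Index the coordinates of $Z$ by $k\ge0$. Let $\mathcal L$ be the convex cone of nondecreasing real sequences $\ell=(\ell_k)_{k\ge0}$ with $\ell_0=0$. Let $B$ be the disjoint union of $\{1,2,\dots\}$ and $\mathcal L$, and define
$$\varphi_k(a,n)=2f_n(a)-\delta_{kn},\qquad\varphi_k(a,\ell)=\ell_k-\ell_{k+1}f_{k+1}(a).$$
Each $\varphi(\cdot,b)$ is continuous and affine.

No $a\in A$ solves $(VEP)$. If $f_n(a)\le0$ for some $n$, then $\varphi(a,n)\in-C\setminus\{0\}$. Otherwise, define $\ell\in\mathcal L$ by
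$$\ell_0=0,\qquad\ell_k=\prod_{j=1}^k\max\{1,1/f_j(a)\}\quad(k\ge1).$$
Then $\varphi_0(a,\ell)<0$ and $\varphi_k(a,\ell)\le0$ for $k\ge1$.

*Step 3.* We verify $(H)$. Every mixture has the form
$$\Phi_k(a,\mu)=2\sum_{j\ge1}p_jf_j(a)-p_k+\ell_k-\ell_{k+1}f_{k+1}(a),$$
where $\ell\in\mathcal L$ and $(p_k)$ is nonnegative and finitely supported, with $p_0=0$. If $p_k\le\ell_k$ for all $k$, then $\Phi(x_0,\mu)\in C$.

Otherwise, among the indices $n$ with $p_n>\ell_n$, choose one for which $p_n$ is largest. Then $n\ge1$, and $p_k\le\max\{p_n,\ell_k\}$ for every $k$. For $k\ne n-1$, this gives
$$\Phi_k(x_n,\mu)=2p_n-p_k+\ell_k\ge0.$$
Since $\ell_{n-1}\le\ell_n<p_n$, it also gives $p_{n-1}\le p_n$, and therefore
$$\Phi_{n-1}(x_n,\mu)=(p_n-p_{n-1})+(p_n-\ell_n)+\ell_{n-1}\ge0.$$
Thus $\Phi(x_n,\mu)\in C$. Hence $(H)$ holds and (c) fails. □

Replacing $B$ by $\Delta(B)$ and $\varphi$ by $\Phi$ makes the counterexample affine in each variable.

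Nor can assumption (iii) of Theorem 3.1 be replaced by the finiteness of each rank $r(a)$.

**Example 3.2** Let $B=\mathbb N$, $Z=\mathbb R^{\mathbb N}$, $C=D=\mathbb R^{\mathbb N}_+$ and $A=\{a\in C\mid\sum_ka_k\le1\}$, with the product topology. Regard $\Delta(B)$ as a subset of $A$. For $a\in\Delta(B)$, put $\varphi_k(a,n)=\delta_{kn}-a_k$ if $a_k>0$, and $\varphi_k(a,n)=0$ otherwise. For the other points $a$, let $\varphi(a,n)$ be a fixed element of $-C\setminus\{0\}$.

All ranks are finite. Moreover, $\Phi(a,\mu)\in C$ exactly when $a=\mu$, so (i) and (ii) hold. Yet there is no solution, since $\varphi(a,n)=-a$ whenever $a\in\Delta(B)$ and $a_n=0$.

## 4 Strong vector minimax theorems and saddle points

In this section $Z$ is a topological vector space and $C$ is closed. Corollary 3.1 yields a minimax theorem in which one of the two sets is an arbitrary convex set.

**Theorem 4.1** *Let $X$ be a finite dimensional compact convex set and $Y$ a convex subset of a real vector space. Let $f:X\times Y\to Z$ be $C$-concave and $C$-usc in its first variable and $C$-convex in its second. If*
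$$z\in\bigcap_{y\in Y}\big(f(X,y)-C\big),$$
*then there is $\bar x\in X$ such that $f(\bar x,y)\notin z-(C\setminus\{0\})$ for all $y\in Y$.*

**Proof.** Put $\varphi=f-z$. Given $\mu\in\Delta(Y)$ with barycentre $y$, choose $x$ with $f(x,y)-z\in C$. By convexity, $\Phi(x,\mu)\in C$. Hence $(H)$ holds and Corollary 3.1 applies. □

For $Z=\mathbb R$ this is the equality $\max_x\inf_yf=\inf_y\max_xf$, which holds in every dimension [6]. By Theorem 3.2 and the remark after it, the vector statement fails on every infinite dimensional compact convex subset $X$ of a locally convex space.

Recall that $(\bar x,\bar y)$ is a *strong $C$-saddle point* of $f$ if
$$f(x,\bar y)-f(\bar x,\bar y)\notin C\setminus\{0\}\quad\text{and}\quad f(\bar x,y)-f(\bar x,\bar y)\notin-C\setminus\{0\}$$
for all $x\in X$ and $y\in Y$. For matrix games with vector payoffs, the notion goes back to Shapley [15].

**Corollary 4.1** *Let $X$ and $Y$ be finite dimensional compact convex sets. If $f$ is $C$-concave and $C$-usc in its first variable, and $C$-convex and $C$-lsc in its second, then $f$ has a strong $C$-saddle point.*

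**Proof.** As in [2, Proposition 4.1], take $A=B=X\times Y$ and $\varphi((x,y),(u,v))=f(x,v)-f(u,y)$. This bifunction is $C$-concave and $C$-usc in its first variable, is $C$-convex in its second, and vanishes on the diagonal. Thus $(H)$ holds, and Corollary 3.1 gives a solution $(\bar x,\bar y)$. The choices $v=\bar y$ and $u=\bar x$ give the two required relations. □

Theorem 4.1 of [2] allows infinite dimensional sets and generalized convexity, but requires $\operatorname{int}C\ne\emptyset$ and $C^\sharp\ne\emptyset$. Corollary 4.1 needs neither of these conditions on the cone.

## 5 Strong vector variational inequalities

Let $A$ be a compact convex subset of a topological vector space $E$, let $Z$ be a real vector space, and let $G(a):E\to Z$ be a linear map for each $a\in A$. The strong Stampacchia problem is

$$\text{find }\bar a\in A\text{ such that }\langle G(\bar a),b-\bar a\rangle\notin-C\setminus\{0\}\text{ for all }b\in A.\qquad(SVI)$$

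**Theorem 5.1** *Suppose that the ranks of the maps $G(a)$ have a common finite bound, and that for every polytope $P\subseteq A$ the set*
$$\{(a,b)\in A\times P\mid\langle G(a),b-a\rangle\in C\}$$
*is closed. Then $(SVI)$ has a solution.*

**Proof.** Take $B=A$, $D=C$ and $\varphi(a,b)=\langle G(a),b-a\rangle$. The barycentre map $g$ is continuous on each $\Delta_F$, and $\Phi(a,\mu)=\varphi(a,g(\mu))$. This gives assumption (i) of Theorem 3.1. Assumption (ii) follows from $\Phi(g(\mu),\mu)=0$, and (iii) from $r(a)\le\operatorname{rank}G(a)$. □

The rank condition is automatic when $E$ or $Z$ is finite dimensional. Theorem 5.1 complements [2, Theorem 5.2], where the operator is monotone and hemicontinuous. Example 3.1 is a problem of the form $(SVI)$ that satisfies the assumptions of Theorem 5.1, although its operator has neither of these two properties.

## References

[1] T. Banakh and R. Cauty, *A homological selection theorem implying a division theorem for Q-manifolds*, Banach Center Publ. 77 (2007) pp. 11-22.

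[2] G. Bigi, A. Capătă, and G. Kassay, *Existence results for strong vector equilibrium problems and their applications*, Technical Report TR-10-22, Dipartimento di Informatica, Università di Pisa, 2010.

[3] A. Capătă, *Existence results for proper efficient solutions of vector equilibrium problems and applications*, J. Global Optim. 51 (2011) pp. 657-675.

[4] A. Cellina, *Approximation of set valued functions and fixed point theorems*, Ann. Mat. Pura Appl. 82 (1969) pp. 17-24.

[5] R. Engelking, *General Topology*, Heldermann, Berlin, 1989.

[6] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A. 39 (1953) pp. 42-47.

[7] X.H. Gong, *Efficiency and Henig efficiency for vector equilibrium problems*, J. Optim. Theory Appl. 108 (2001) pp. 139-154.

[8] B.T. Hung, *Generalized vector equilibrium problems with pairs of bifunctions and some applications*, arXiv:2504.16497, 2025.

[9] G. Kassay and J. Kolumbán, *On a generalized sup-inf problem*, J. Optim. Theory Appl. 91 (1996) pp. 651-670.

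[10] B.T. Kien, N.C. Wong, and J.C. Yao, *Generalized vector variational inequalities with star-pseudomonotone and discontinuous operators*, Nonlinear Anal. 68 (2008) pp. 2859-2871.

[11] S. László, *Vector equilibrium problems on dense sets*, arXiv:1502.00174, 2015.

[12] J.F. McClendon, *Minimax and variational inequalities for compact spaces*, Proc. Amer. Math. Soc. 89 (1983) pp. 717-721.

[13] E. Michael and C. Pixley, *A unified theorem on continuous selections*, Pacific J. Math. 87 (1980) pp. 187-188.

[14] J.R. Munkres, *Elements of Algebraic Topology*, Addison-Wesley, Menlo Park, 1984.

[15] L.S. Shapley, *Equilibrium points in games with vector payoffs*, Naval Res. Logist. Quart. 6 (1959) pp. 57-61.

[16] A. Uderzo, *Some enhanced existence results for strong vector equilibrium problems*, arXiv:2205.05010, 2022.

[17] V.V. Uspenskij, *A selection theorem for C-spaces*, Topology Appl. 85 (1998) pp. 351-374.
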